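# Estimating the Finite Part of a Conditional Mean When the Tail Index Is Below One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Yao estimate a heavy tailed conditional mean by adding two Pareto corrections to a local trimmed mean. We ask what their statistic estimates where the tail index $\alpha$ is below one, so that no mean exists. For tails of the form $cy^{-\alpha}+O(y^{-\alpha-\beta})$, the expectation has an extension respecting integrable differences, scaling and mixing if and only if $\alpha\ne1$ and $\alpha+\beta>1$. The extension is unique and equals Hadamard's finite part. When $1-\beta<\alpha<1$, and both tails have this form and depend smoothly on a scalar covariate, the unchanged statistic, suitably tuned, is consistent for the finite part and has a normal limit. However, with a deterministic intermediate number of extremes and a bandwidth of order $o(1/\log n)$, it misses the minimax rate by a power of $n$. Averaging it over small cells attains that rate. We also give a confidence set whose asymptotic level, under undersmoothing, stays correct as the tail index approaches one or passes through two.

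**Key words and phrases:** Conditional mean, finite part, heavy tail, infinite mean, normal limit

## 1 Introduction

Tail indices near or below one are reported for several kinds of losses; see Chen and Wang (2024). When the index depends on a covariate, the conditional mean may exist in one part of the design and not in another. An estimated mean curve is nevertheless drawn over both parts, and one would like to know what it represents in the second.

Peng (2001) estimated a heavy tailed mean by replacing the extreme observations with the contribution of a fitted Pareto tail. Related estimators and intervals were studied by Johansson (2003), Peng (2004) and Brahimi et al. (2013). Peng and Yao (2017) carried the method to a conditional mean with tail index $\alpha(x)$, and obtained a normal limit for both finite and infinite variance. All of this work assumes an index above one.

The formula itself makes no such demand. Its tail correction contains the factor $\hat\alpha/(\hat\alpha-1)$, which is negative for $\hat\alpha<1$. We show that this correction then cancels the divergence of the trimmed mean. What remains converges to the finite part of the divergent expectation, in the sense of Hadamard (1923).

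The analytic ideas involved are old. Shanks (1955) showed that extrapolation formulas applied to divergent sequences produce "antilimits". For $1/2<\alpha<1$ the finite part is the first pseudomoment of stable limit theory; see Christoph and Wolf (1992). We are not aware of earlier work identifying it as the limit of an extreme value estimator, or giving its optimal rate of estimation.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. For $x$ near a point $x_0$ and $y\ge1$, suppose that

$$
\begin{cases}
P(Y>y|X=x)=c_1(x)y^{-\alpha(x)}+R_1(y|x),\\
P(Y<-y|X=x)=c_2(x)y^{-\alpha(x)}+R_2(y|x),
\end{cases}
\qquad |R_j(y|x)|\le Ly^{-\alpha(x)-\beta}. \tag{1}
$$

This is the second order condition of Peng and Yao with a constant $\beta$. We replace their requirement $\alpha(x)>1$ by $\alpha(x)+\beta>1$. In the common case $\beta=1$, every positive index meets this requirement.

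Two new difficulties arise. First, pooling observations with different indices creates a bias that is harmless above one but is magnified below one. We remove it by estimating in small cells and averaging, a device used for Hill estimators by de Haan and Zhou (2021). Second, the target has a pole at $\alpha=1$ unless the two tails balance. We handle this by the method of Fieller (1954).

The theorems are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs.

## 2 Main Results

We begin with the target. For $\alpha,\beta>0$, let $\mathcal H(\alpha,\beta)$ consist of the laws such that, for some $c_1,c_2\ge0$,

$$P(Y>y)=c_1y^{-\alpha}+O(y^{-\alpha-\beta}),\qquad P(Y<-y)=c_2y^{-\alpha}+O(y^{-\alpha-\beta})$$

as $y\to\infty$. Call a real functional $\mu$ on this class an *extended mean* if it obeys the following rules, where $\mu(Y)$ is its value at the law of $Y$:

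- E1) $\mu(Y')-\mu(Y)=E(Y'-Y)$ whenever $E|Y'-Y|<\infty$, whatever the dependence between $Y$ and $Y'$;
- E2) $\mu(aY)=a\mu(Y)$ for $a>0$;
- E3) $\mu(\lambda F+(1-\lambda)G)=\lambda\mu(F)+(1-\lambda)\mu(G)$ for $0\le\lambda\le1$.

Write $[y]_t=\max\{-t,\min(y,t)\}$.

**Theorem 1.** *An extended mean on $\mathcal H(\alpha,\beta)$ exists if and only if $\alpha\ne1$ and $\alpha+\beta>1$. It is then unique and equals*

$$\operatorname{fp}(Y)=\lim_{t\to\infty}\Big\{E[Y]_t-\frac{(c_1-c_2)t^{1-\alpha}}{1-\alpha}\Big\}. \tag{2}$$

Let $m(x)$ be the finite part (2) of the conditional law of $Y$ given $X=x$. It is the conditional mean when $\alpha(x)>1$. By (1),

$$m(x)=r(x)+\frac{c_1(x)-c_2(x)}{\alpha(x)-1},\qquad r(x)=E([Y]_1|X=x)+\int_1^\infty\{R_1(y|x)-R_2(y|x)\}\,dy. \tag{3}$$

Fix a compact interval centred at $x_0$ and constants $\beta>0$ and $0<\underline\alpha<\bar\alpha$ with $\underline\alpha+\beta>1$. Fix also a sufficiently large $L$. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy (1) and the following conditions on that interval:

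- A1) $X$ has a density $f_1$ with $1/L\le f_1\le L$ and Lipschitz constant at most $L$;
- A2) $\underline\alpha\le\alpha(x)\le\bar\alpha$ and $c_1(x),c_2(x)\ge1/L$;
- A3) the functions $\alpha,c_1,c_2,r$ and their first two derivatives are bounded by $L$.

Away from $\alpha(x)=1$, smoothness of $r$ amounts to smoothness of $m$. Put $\alpha_0=\alpha(x_0)$, and let $\mathcal P(\alpha_0)$ be the subclass with a given value of $\alpha_0$.

Let $\bar Y_{N,1}\le\cdots\le\bar Y_{N,N}$ be the responses with $|X_i-x_0|\le h$. Define

$$Z_1=\bar Y_{N,N-k+1},\qquad Z_2=-\bar Y_{N,k},\qquad T=\frac1N\sum_{i=k+1}^{N-k}\bar Y_{N,i}.$$

With $\log^+y=\log\max(y,1)$, the estimators of $1/\alpha_0$ due to Hill (1975) are

$$\hat\gamma_1=\frac1k\sum_{i=1}^k\log^+\bar Y_{N,N-i+1}-\log^+Z_1,\qquad \hat\gamma_2=\frac1k\sum_{i=1}^k\log^+(-\bar Y_{N,i})-\log^+Z_2.$$

The Peng–Yao estimator is

$$\hat m=T+\frac kN\Big(\frac{Z_1}{1-\hat\gamma_1}-\frac{Z_2}{1-\hat\gamma_2}\Big), \tag{4}$$

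taken to be zero when undefined. More generally, divide the window into $J$ cells of equal length, compute (4) in each cell with the same $k$, and denote the average by $\hat m_J$. The case $J=1$ gives (4). The sequences $h,k,J$ are deterministic throughout.

**Theorem 2.** *Fix $\alpha_0<2$ with $\alpha_0\ne1$. Assume*

$$h\log n\to0,\qquad k\to\infty,\qquad J=o(k),\qquad Jk=o(nh), \tag{5}$$

*and put $p=Jk/\{2nhf_1(x_0)\}$. Then, uniformly over $\mathcal P(\alpha_0)$,*

$$\hat m_J-m(x_0)=p^{1-1/\alpha_0}\Big\{\frac{\omega\,\xi_n}{\sqrt{Jk}}+(B+o_p(1))\frac{h^2}{J^2}+O_p(p^{\beta/\alpha_0})\Big\}+O(h^2), \tag{6}$$

*where $\xi_n\xrightarrow{d}N(0,1)$ and, with $c_j=c_j(x_0)$,*

$$\omega^2=(c_1^{2/\alpha_0}+c_2^{2/\alpha_0})\Big\{\frac{\alpha_0}{2-\alpha_0}+\frac{\alpha_0^2}{(1-\alpha_0)^2}+\frac{\alpha_0^2}{(1-\alpha_0)^4}\Big\},\qquad B=\frac{(c_1^{1/\alpha_0}-c_2^{1/\alpha_0})\,\alpha'(x_0)^2}{3\alpha_0(1-\alpha_0)^3}.$$

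*The term $O_p(p^{\beta/\alpha_0})$ is absent if $R_1=R_2=0$.*

**Remark 1.** Let $J=1$ and $\alpha_0<1$. Under (5), the unchanged estimator (4) is consistent and has a centred normal limit if $\sqrt k\,h^2\to0$ and

$$(nh)^{(2-2\alpha_0)/(2-\alpha_0)}\ll k\ll(nh)^{2\beta/(\alpha_0+2\beta)}.$$

This range is nonempty exactly when $\alpha_0+\beta>1$, the condition found in Theorem 1. The variance is the expression of Peng and Yao, continued below one. Consistency alone requires no knowledge of $\alpha_0$ or $\beta$, since by (6) one may take $h=n^{-1/5}$ and $k=\lceil nh/\log n\rceil$.

**Remark 2.** Suppose that, near $x_0$ and the conditional median, the conditional distribution function has a density bounded away from zero and two bounded derivatives in $x$. The median of the window then has error $O_p((nh)^{-1/2}+h^2)$. Hence (6), with last term $O_p(h^2)$, also holds for the estimated difference between $m(x_0)$ and the conditional median.

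The term containing $B$ comes from mixing different tail indices. A related slope effect for the local Hill estimator is discussed by Li and Peng (2026). When $\alpha_0>1$ the term is $o(h^2)$. When $\alpha_0<1$ its factor $p^{1-1/\alpha_0}$ diverges, and this changes the attainable rate.

**Theorem 3.** *Fix $\alpha_0\in(\underline\alpha,\bar\alpha)$ with $\alpha_0<1$, and put*

$$\epsilon_n=n^{-\frac{2(\alpha_0+\beta-1)}{3\alpha_0+5\beta-1}},\qquad \epsilon_n'=n^{-\frac{2(\alpha_0+\beta-1)}{2\alpha_0+5\beta}},$$

*so that $\epsilon_n'/\epsilon_n$ is a positive power of $n$.*

*(i) There is $c>0$ such that every sequence of estimators $\tilde m$ satisfies*

$$\liminf_{n\to\infty}\sup_{\mathcal P(\alpha_0)}P(|\tilde m-m(x_0)|\ge c\epsilon_n)>0.$$

*(ii) With $h=\epsilon_n^{1/2}$, $J=\lceil n^{\beta/(3\alpha_0+5\beta-1)}\rceil$ and $k=J^3$, we have $\hat m_J-m(x_0)=O_p(\epsilon_n)$ uniformly over $\mathcal P(\alpha_0)$.*

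*(iii) For the estimator (4), with any $h$ and $k$ satisfying (5) for $J=1$, the lower bound in (i) holds with $\epsilon_n'$ in place of $\epsilon_n$.*

Finally we construct a confidence set that does not require knowing on which side of one or two the index lies. Take $J=1$ and put

$$\hat\gamma=(\hat\gamma_1+\hat\gamma_2)/2,\qquad A=\frac kN(Z_1-Z_2).$$

Let $\hat s^2$ be the empirical variance of the following $N$ numbers: $k$ copies of $-Z_2$, the values $(1-\hat\gamma)\bar Y_{N,i}$ for $k<i\le N-k$, and $k$ copies of $Z_1$. For $z>0$ define

$$\mathcal I_n=\Big\{\mu:\ \{(1-\hat\gamma)(\mu-T)-A\}^2\le z^2\Big(\frac{\hat\gamma^2(\mu-T)^2}{2k}+\frac{\hat s^2}N\Big)\Big\}.$$

**Theorem 4.** *Consider any sequence of laws in $\mathcal P$ with $\alpha_0\ne1$, where $\alpha_0$ may depend on $n$ and may tend to one at any speed. If*

$$nh^5\to0,\qquad k\to\infty,\qquad k=o\big((nh)^{2\beta/(\alpha_0+2\beta)}\big), \tag{7}$$

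*then $P(m(x_0)\in\mathcal I_n)\to P(|N(0,1)|\le z)$. If $\alpha_0$ stays away from one, then with probability tending to one $\mathcal I_n$ is an interval. Its length is $O_p(\sigma_n/\sqrt{nh})$, where*

$$\sigma_n^2=\int_1^{(nh/k)^{1/\alpha_0}}y^{1-\alpha_0}\,dy.$$

**Remark 3.** Using $\bar\alpha$ in (7) gives correct asymptotic coverage uniformly over all laws in $\mathcal P$ with $\alpha_0\ne1$. For $\alpha_0<1$, the bound on the length tends to zero only if $k$ also satisfies the lower bound in Remark 1.

**Remark 4.** Unbounded sets cannot be avoided, even if the mean is known to exist. The laws with tails $\frac23y^{-\alpha}$ and $\frac13y^{-\alpha}$ converge in total variation as $\alpha\downarrow1$, while their means diverge. So an interval that is always bounded, such as a percentile bootstrap interval, has infimum coverage zero over these laws for every $n$. This is the argument of Gleser and Hwang (1987).

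## 3 Examples

**Skewed stable noise.** Let $\varepsilon$ be strictly stable with index $\alpha\in(1/2,1)$. By the series for stable densities (Feller (1971), Section XVII.6), its law belongs to $\mathcal H(\alpha,\alpha)$. For any law in this class, dominated convergence gives, as $s\downarrow0$,

$$E\sin(sY)=s\int_0^\infty\{P(Y>y)-P(Y<-y)\}\cos(sy)\,dy=Cs^\alpha+s\operatorname{fp}(Y)+o(s)$$

for a constant $C$. Strict stability gives $E\sin(s\varepsilon)=C's^\alpha+O(s^{2\alpha})$. Hence $\operatorname{fp}(\varepsilon)=0$.

Now let $Y=V+\varepsilon$, where $V$ is bounded and, given $X=x$, the noise is strictly stable with two heavy tails and index in $(1/2,1)$. Its index, scale and skewness may be unknown smooth functions of $x$, and it may depend on $V$ in any way. Then (1) holds near $x_0$, and E1) gives

$$m(x)=E(V|X=x).$$

If this function is smooth, (4) therefore recovers an ordinary conditional mean through skewed noise that has no mean. The conditional median does not in general identify this quantity.

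**The drift of a sum.** Let $1/2<\alpha<1$ and $\alpha+\beta>1$. The quantile transform couples any law in $\mathcal H(\alpha,\beta)$, with integrable difference, to the strictly stable law having the same $c_1,c_2$. For independent copies of the pair, E1) and the strong law give

$$\sum_{i=1}^MY_i=\sum_{i=1}^M\varepsilon_i+M\operatorname{fp}(Y)+o(M)\quad\text{almost surely}.$$

So the finite part retains the role of the mean as the linear term in an aggregate loss.

**Generalized Pareto tails.** Let the right and left tails be $\pi(1+y)^{-\alpha}$ and $(1-\pi)(1+y)^{-\alpha}$ for $y\ge0$. Then $\beta=1$, and the finite part is $(2\pi-1)/(\alpha-1)$ for every $\alpha\ne1$. For $\beta=1$ the two rates in Theorem 3 are $n^{-2\alpha_0/(3\alpha_0+4)}$ and $n^{-2\alpha_0/(2\alpha_0+5)}$.

This example also shows a property of the mean that is lost. For $\alpha<1$, moving mass to the right tail decreases the finite part. The difference between (4) and the median can therefore settle at a finite value whose sign is opposite to the direction of skewness.

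## 4 Proofs

*Proof of Theorem 1.* Let $\alpha\ne1$ and $\alpha+\beta>1$. The limit (2) exists because the remainders in the tails are integrable. Rule E3) is immediate. Rule E2) follows from $[aY]_t=a[Y]_{t/a}$, since scaling multiplies $c_j$ by $a^\alpha$.

If $E|Y'-Y|<\infty$, dominated convergence gives $E[Y']_t-E[Y]_t\to E(Y'-Y)$. For $\alpha<1$ this forces the two laws to have the same $c_1-c_2$, and for $\alpha>1$ the correction in (2) tends to zero. In both cases E1) follows.

Let $\mu$ be any extended mean, and put $d=\mu-\operatorname{fp}$. By E2), $\mu$ vanishes at the point mass $\delta_0$. For $Y$ with law $F$, define

$$F'=2^{-\alpha}\mathcal L(2Y)+(1-2^{-\alpha})\delta_0.$$

Rules E2) and E3) give $d(F')=2^{1-\alpha}d(F)$. On the other hand, $F$ and $F'$ have the same $c_1,c_2$, so $\int|F(y)-F'(y)|\,dy<\infty$. Their quantile coupling thus has an integrable difference, and E1) gives $d(F')=d(F)$. Hence $d=0$. This parallels the classical evaluation of a divergent geometric series from the rules of summation; see Hardy (1949).

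If $\alpha=1$ or $\alpha+\beta\le1$, the class contains the law $F$ with $P(Y>y)=1/y$ for $y\ge1$. Put $F'=\frac12\mathcal L(2Y)+\frac12\delta_0$. Then E2) and E3) require $\mu(F')=\mu(F)$. The two tails agree beyond $2$, so E1) requires

$$\mu(F')-\mu(F)=\int_0^2\{\tfrac12-\min(1,1/y)\}\,dy=-\log2,$$

a contradiction. □

In the remaining proofs the law in $\mathcal P$ may change with $n$, which yields the stated uniformity. We condition on the cell, if any, into which each $X_i$ falls. The responses are then independent, and identically distributed within each cell.

Put $e_1=1$ and $e_2=-1$. By (1) and (3), for $y_1,y_2\ge1$,

$$E\{\max(-y_2,\min(Y,y_1))|X=x\}=r(x)+\sum_{j=1}^2\Big\{e_jc_j(x)\int_1^{y_j}y^{-\alpha(x)}dy+O(y_j^{1-\alpha(x)-\beta})\Big\}. \tag{8}$$

Consider one cell, of half-width $b\le h$. Let $N$ now denote its number of observations, and put $q=k/N$. Assume $h\log n\to0$, $k\to\infty$ and $q\to0$. Let $\nu$ be the law of $X$ given that it lies in the cell. Define $t_j$ and probability measures $\nu_j$ by

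$$\int c_j(x)t_j^{-\alpha(x)}\,d\nu=q,\qquad d\nu_j=q^{-1}c_j(x)t_j^{-\alpha(x)}\,d\nu.$$

Let $a_j$ and $v_j$ be the mean and variance of $\alpha(x)$ under $\nu_j$. Since $\log t_j=O(\log n)$, the density of $\nu_j$ relative to the uniform law on the cell tends to one uniformly. Therefore

$$t_j\sim\{c_j(x_0)/q\}^{1/\alpha_0},\qquad a_j=\alpha_0+O(h),\qquad v_j=\{\alpha'(x_0)^2/3+o(1)\}b^2. \tag{9}$$

Put $\eta=q^{\beta/\alpha_0}+b^3$, omitting the first term if $R_1=R_2=0$.

Represent the responses in the cell as $Q(U_i)$, where $Q$ is their quantile function and the $U_i$ are independent uniform variables. Write

$$Q_1(u)=Q(1-u),\quad U_{1i}=1-U_i,\qquad Q_2(u)=-Q(u),\quad U_{2i}=U_i.$$

Let $V_j$ be the $k$th smallest of the $U_{ji}$, so that $Z_j=Q_j(V_j)$. Put $\tau_j=Q_j(q)$ and $W_i=\max\{-\tau_2,\min(Q(U_i),\tau_1)\}$, and let $\bar W$ be the average of the $W_i$. Finally define

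$$\delta_j=\log\frac q{V_j},\qquad \kappa_j=\frac1k\sum_iI(U_{ji}\le q)-1,\qquad D_j=\frac1k\sum_i\log^+\frac q{U_{ji}}-1,$$

$$M_{jl}=\frac1k\sum_i\Big(\log^+\frac{V_j}{U_{ji}}\Big)^l,\qquad \rho=\sum_{j=1}^2\{\delta_j^2+\kappa_j^2+D_j^2+(M_{j2}-2)^2+(M_{j3}-6)^2\}.$$

**Lemma 1.** *We have*

$$E\rho=O(1/k),\qquad E(\delta_j-\kappa_j)=O(1/k),\qquad E(\delta_j-\kappa_j)^2=o(1/k). \tag{10}$$

*Moreover $\tau_j=t_j\{1+O(\eta)\}$, and on $\{\rho\le1\}$,*

$$Z_j=t_j\{1+\delta_j/a_j+O(\rho+\eta)\}, \tag{11}$$

$$\hat\gamma_j=(1+D_j-\delta_j)/a_j+v_j/a_j^3+O(\rho+\eta), \tag{12}$$

$$T=\bar W-\sum_je_jqt_j\{1+O(\rho+\eta)\}. \tag{13}$$

*The implied constants are deterministic and depend only on $\mathcal P$.*

*Proof.* The variables $\kappa_j$ and $D_j$ have mean zero and variance $O(1/k)$, and $E\kappa_j^4=O(k^{-2})$. We use Rényi's representation of uniform order statistics. Up to order, the $k-1$ positive values of $\log(V_j/U_{ji})$ are independent standard exponentials. Also $-\log V_j$ is distributed as $\sum_{i=k}^NE_i/i$ for independent standard exponentials $E_i$. Hence $E\delta_j=O(1/k)$ and $E\delta_j^4=O(k^{-2})$, and the first two claims in (10) follow.

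The process $\sqrt k\{k^{-1}\sum_iI(U_{ji}\le qu)-u\}$ converges weakly on $[0,2]$ to a Wiener process; see de Haan and Ferreira (2006), Section 5.1. Its values at $u=1$ and $u=e^{-\delta_j}$ are $\sqrt k\kappa_j$ and $\sqrt k(1-e^{-\delta_j})$. Thus $\sqrt k(\delta_j-\kappa_j)\xrightarrow{p}0$, and the fourth moment bounds complete the proof of (10).

By (1), the $j$th tail probability of the cell at $t_je^s$, for $s\ge-2/\underline\alpha$, is

$$q\exp\{-\Lambda_j(s)+O(t_j^{-\beta})\},\qquad \Lambda_j(s)=-\log\int e^{-s\alpha(x)}\,d\nu_j.$$

The derivatives of $\Lambda_j$ are, up to sign, cumulants of a variable whose range has length $O(b)$. So $\underline\alpha\le\Lambda_j'\le\bar\alpha$, $\Lambda_j''=O(b^2)$ and $\Lambda_j'''=O(b^3)$ on the whole line. The inverse function therefore has third derivative $O(b^3)$. Since $\Lambda_j'(0)=a_j$ and $\Lambda_j''(0)=-v_j$, we obtain

$$\log Q_j(qe^{-w})=\log t_j+\frac w{a_j}+\frac{v_jw^2}{2a_j^3}+O\big(\eta(1+|w|^3)\big),\qquad w\ge-1. \tag{14}$$

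Taking $w=0$ gives the claim about $\tau_j$, and taking $w=\delta_j$ gives (11). Summing (14) over the $k$ extreme observations gives

$$\hat\gamma_j=\frac{M_{j1}}{a_j}+\frac{v_j(M_{j2}+2\delta_jM_{j1})}{2a_j^3}+O(\eta).$$

For $u$ between $q$ and $V_j$, the number of $U_{ji}\le u$ lies between $k$ and $k(1+\kappa_j)$. Integrating this count with respect to $du/u$ shows that

$$M_{j1}=1+D_j-\delta_j+O(|\delta_j\kappa_j|).$$

As $v_j\sqrt\rho=O(b^4+\rho)$, (12) follows.

Lastly, $T+q(Z_1-Z_2)$ is the average of the responses clipped at $-Z_2$ and $Z_1$. By the same count, it equals

$$\bar W+\sum_je_jq(Z_j-\tau_j)\{1+O(|\kappa_j|)\}.$$

Together with (11), this gives (13). □

*Proof of Theorem 2.* Constants may now depend on $\alpha_0$. By (5), $J^2/(nh)\to0$. Chebyshev's inequality therefore shows that all cell counts are $2nhf_1(x_0)J^{-1}\{1+o_p(1)\}$, uniformly. We may thus assume $q\sim p$ in every cell.

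By (10), for any fixed $\epsilon>0$ we have $\rho\le\epsilon$ in all cells with probability $1-O(J/k)$. For small $\epsilon$, (12) then keeps all the Hill estimators away from one.

Expanding (4) by (11)–(13), we find that the estimate in one cell is

$$\bar W+\sum_je_jqt_j\Big\{\frac1{a_j-1}+\frac{a_jD_j-\delta_j}{(a_j-1)^2}+\frac{v_j}{a_j(a_j-1)^2}+O(\rho+\eta)\Big\}. \tag{15}$$

Next apply (8) with $y_j=\tau_j$, use (3), and integrate over $\nu$. This gives

$$
\begin{aligned}
E\bar W&=\int m\,d\nu-\sum_je_jqt_j\Big\{\int\frac{d\nu_j}{\alpha(x)-1}+O(\eta)\Big\}\\
&=\int m\,d\nu-\sum_je_jqt_j\Big\{\frac1{a_j-1}+\frac{v_j}{(a_j-1)^3}+O(\eta)\Big\}.
\end{aligned}
\tag{16}
$$

The terms $qt_j/(a_j-1)$, which diverge when $\alpha_0<1$, cancel between (15) and (16). The cell estimate therefore equals

$$\int m\,d\nu+\frac1N\sum_i(\phi_i-E\phi_i)+\sum_je_jqt_j\Big\{\frac{v_j}{a_j(1-a_j)^3}+\frac{\kappa_j-\delta_j}{(a_j-1)^2}+O(\rho+\eta)\Big\}, \tag{17}$$

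where

$$\phi_i=W_i+\sum_je_jt_j\frac{a_j\log(q/U_{ji})-1}{(a_j-1)^2}\,I(U_{ji}\le q).$$

We average (17) over the cells, treating its three terms in turn.

By A1), the mean of each $\nu$ is within $O(b^2)$ of the cell centre. The centres are symmetric about $x_0$, so the first term averages to $m(x_0)+O(h^2)$.

For the second term, (1) and (9) give

$$EW_i^2\sim\frac{2}{2-\alpha_0}\,q(t_1^2+t_2^2).$$

The event $q<U_i<1-q$ thus contributes $\{\alpha_0/(2-\alpha_0)+o(1)\}q(t_1^2+t_2^2)$ to $E\phi_i^2$. Given $U_{ji}\le q$, the variable $\mathcal E=\log(q/U_{ji})$ is standard exponential, and

$$\frac{e_j\phi_i}{t_j}=\frac{a_j}{a_j-1}+\frac{a_j(\mathcal E-1)}{(a_j-1)^2}+O(\eta).$$

Also $E|\phi_i|=O(1+qt_1)$, whose square is $o(qt_1^2)$, and $E\phi_i^4=O(qt_1^4)$. Hence $\operatorname{Var}\phi_i\sim\omega^2q^{1-2/\alpha_0}$. The averaged second term is a sum of independent centred variables, with variance asymptotic to $\omega^2p^{2-2/\alpha_0}/(Jk)$ and fourth moment Lyapunov ratio $O(1/(Jk))$. It is therefore asymptotically normal.

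In the third term, (9) with $b=h/J$ shows that the part containing $v_j$ averages to $p^{1-1/\alpha_0}(B+o(1))h^2/J^2$. By (10) and independence of the cells, the parts containing $\kappa_j-\delta_j$ and $\rho$ average to

$$p^{1-1/\alpha_0}\{O_p(1/k)+o_p((Jk)^{-1/2})\}.$$

This can be absorbed into $\xi_n$ because $J=o(k)$. Finally $\eta=O(p^{\beta/\alpha_0})+o(h^2/J^2)$, and (6) follows. □

*Proof of Theorem 3.* In all the constructions below, $X$ is uniform on the interval defining $\mathcal P$. Let $P_0$ be the law under which $Y$ is independent of $X$ and both tails equal $\frac12y^{-\alpha_0}$ for $y\ge1$.

(i) Put $t=n^{2/(3\alpha_0+5\beta-1)}$ and $h=\epsilon_n^{1/2}$. Then

$$h^2=\epsilon_n=t^{1-\alpha_0-\beta},\qquad nh=t^{\alpha_0+2\beta}. \tag{18}$$

Take a smooth function $K$ supported in $[-1,1]$ with $K(0)=1$. Define $P_1$ by adding

$$\lambda t^{-\alpha_0-\beta-1}K\Big(\frac{x-x_0}h\Big)\{I(2t<y\le3t)-I(t<y\le2t)\}$$

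to the conditional density of $P_0$. For large $n$ the result is a density. Its remainder $R_1$ is $O(\lambda t^{-\alpha_0-\beta})$ and is supported in $[t,3t]$. Moreover

$$m(x)=r(x)=\lambda h^2K((x-x_0)/h).$$

So $P_1\in\mathcal P(\alpha_0)$ for small fixed $\lambda>0$.

The chi-squared divergence of $P_1$ from $P_0$ is $O(\lambda^2ht^{-\alpha_0-2\beta})=O(1/n)$, while their targets differ by $\lambda\epsilon_n$. The two product measures thus have bounded chi-squared divergence, so the sum of the error probabilities of any test between them stays away from zero (Tsybakov (2009), Theorem 2.2). This proves (i).

(ii) With $t$ as in (18), we have $J\asymp t^{\beta/2}$, $Jk\asymp t^{2\beta}$ and $p\asymp t^{-\alpha_0}$. Condition (5) holds, and each term inside the braces in (6) is $O_p(t^{-\beta})$. The claim follows from (18).

(iii) Now put $t=p^{-1/\alpha_0}$, so that $k\asymp nht^{-\alpha_0}$.

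First take the tails $\frac23y^{-\alpha(x)}$ and $\frac13y^{-\alpha(x)}$, with $\alpha(x)$ linear of small nonzero slope. Then $R_1=R_2=0$ and $B>0$. Since $t^{1-\alpha_0}\to\infty$, (6) shows that the error exceeds a constant times

$$t^{1-\alpha_0}(k^{-1/2}+h^2)\ge t^{1-\alpha_0}(h/k)^{2/5}\asymp n^{-2/5}t^{1-3\alpha_0/5} \tag{19}$$

with probability bounded away from zero.

Next choose a small smooth function $\varphi$, supported in $(1/4,1/2)$, with

$$\int\varphi(u)\,du=0,\qquad\int u^{-1/\alpha_0}\varphi(u)\,du\ne0.$$

Obtain $P_2$ from $P_0$ by multiplying the upper quantile function $Q_1(u)$ by $\exp\{t^{-\beta}\varphi(u/p)\}$. For large $n$ this preserves monotonicity. The tail changes by $O(t^{-\alpha_0-\beta})$, and only where $y\asymp t$. By E1), the target changes by an amount of exact order $t^{1-\alpha_0-\beta}$. In particular $P_2\in\mathcal P(\alpha_0)$.

Generate samples from $P_0$ and $P_2$ with the same covariates and uniform variables. With probability tending to one $V_1>p/2$, and then $\hat\gamma_1$ is the only component of (4) that differs. It changes by

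$$t^{-\beta}k^{-1}\sum_i\varphi(U_{1i}/p)=O_p(t^{-\beta}k^{-1/2}).$$

Thus (4) changes by $o_p(t^{1-\alpha_0-\beta})$. Under one of the two laws, its error exceeds a constant times $t^{1-\alpha_0-\beta}$ with probability at least $1/2-o(1)$.

This bound decreases in $t$, whereas (19) increases. They meet at $t=n^{2/(2\alpha_0+5\beta)}$, where both equal $\epsilon_n'$. □

*Proof of Theorem 4.* Here no constant depends on $\alpha_0$. We condition on $N$, which may be assumed to be of order $nh$. Put

$$\gamma=1/\alpha_0,\qquad t=q^{-\gamma},\qquad t_j^0=\{c_j(x_0)/q\}^\gamma,\qquad\sigma^2=EW_1^2.$$

By (1) and monotonicity, both tails of the window are of exact order $y^{-\alpha_0}$ for $1\le y\le Ct$, for any fixed $C$. Hence

$$\sigma\asymp\sigma_n,\qquad 1+qt^2=O(\sigma^2),\qquad qt/\sqrt k=O(\sigma/\sqrt N). \tag{20}$$

Taylor's formula and A1) give, in the same range of $y$,

$$\int c_j(x)y^{-\alpha(x)}\,d\nu=c_j(x_0)y^{-\alpha_0}\{1+O(h^2(1+\log y)^2)\}. \tag{21}$$

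Thus $t_j/t_j^0-1=O(h^2\log^2q)$. Also $a_j-\alpha_0=O(h^2|\log q|)$, because $\nu_j$ has density $1+O(h|\log q|)$ relative to the uniform law. By (7), these two quantities, as well as $v_j$ and $\eta$, are $o(k^{-1/2})$.

Define

$$A_0=q(t_1^0-t_2^0),\qquad\theta=\frac{A_0}{1-\gamma},\qquad T_0=m(x_0)-\theta.$$

By (3) we have the exact identity

$$r(x_0)+\sum_je_jc_j(x_0)\int_1^{t_j^0}y^{-\alpha_0}dy=T_0+A_0.$$

The Cauchy–Schwarz inequality gives $\int_1^{Ct}y^{-\alpha_0}(1+\log y)^2dy=O(\sigma)$, and $h^2=o(N^{-1/2})$. So (8), (20) and (21) yield

$$EW_1=T_0+A_0+o(\sigma/\sqrt N).$$

No error term has been divided by $1-\gamma$. Lemma 1 now gives

$$
\begin{aligned}
T-T_0&=\bar W-EW_1+o_p(\sigma/\sqrt N),\\
A-A_0&=\gamma q(\tau_1\kappa_1-\tau_2\kappa_2)+o_p(\sigma/\sqrt N),\\
\hat\gamma-\gamma&=\frac\gamma2\sum_j(D_j-\kappa_j)+o_p(k^{-1/2}).
\end{aligned}
$$

Let $\zeta_i=(1-\gamma)W_i$ if $q<U_i<1-q$, and $\zeta_i=W_i$ otherwise. Since $(1-\gamma)\theta=A_0$,

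$$
\begin{aligned}
A-(1-\hat\gamma)\{m(x_0)-T\}&=\theta(\hat\gamma-\gamma)+(1-\hat\gamma)(T-T_0)+A-A_0\\
&=\frac{\gamma\theta}2\sum_j(D_j-\kappa_j)+\frac1N\sum_i(\zeta_i-E\zeta_i)+o_p\Big(\frac{|\theta|}{\sqrt k}+\frac\sigma{\sqrt N}\Big).
\end{aligned}
\tag{22}
$$

We claim that $\operatorname{Var}\zeta_1\asymp\sigma^2$. The upper bound is clear. For the lower bound,

$$E\zeta_1^2\ge\min\{1,(1-\gamma)^2\}\sigma^2\qquad\text{and}\qquad E\zeta_1^2\ge q\tau_1^2.$$

The first bound has order $\sigma^2$ when $\alpha_0\ge3/2$, and the second when $\alpha_0\le3/2$. Both $P(\zeta_1\ge0)$ and $P(\zeta_1\le0)$ stay away from zero, so $(E\zeta_1)^2=O(\operatorname{Var}\zeta_1)$. This proves the claim.

We have

$$D_j-\kappa_j=\frac1k\sum_i\{\log(q/U_{ji})-1\}I(U_{ji}\le q).$$

The summands have mean zero and are supported on a set where $\zeta_i$ is constant. Hence $D_1-\kappa_1$, $D_2-\kappa_2$ and $\sum_i\zeta_i$ are uncorrelated. After standardization, each has fourth moment Lyapunov ratio $O(1/k)$; for the last, use $E\zeta_1^4=O(t^2\sigma^2)$ and (20). So, however $\theta$ behaves, (22) divided by $\Sigma$ tends in distribution to $N(0,1)$, where

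$$\Sigma^2=\frac{\gamma^2\theta^2}{2k}+\frac{\operatorname{Var}\zeta_1}N.$$

It remains to check the variance estimator. The same fourth moment bound shows that the empirical variance of the $\zeta_i$ is $\operatorname{Var}\zeta_1+o_p(\sigma^2)$. Match the $N$ numbers defining $\hat s^2$ with the $\zeta_i$ through the ranks of the $U_i$. The differences are:

- $(\gamma-\hat\gamma)W_i$ for indices that both constructions place in the middle;
- $o_p(t)$ for the at most $2k$ indices that both place in a tail;
- $O_p(t)$ for the remaining $k(|\kappa_1|+|\kappa_2|)=O_p(\sqrt k)$ indices.

Their mean square is $o_p(\sigma^2)$, so $\hat s^2/\operatorname{Var}\zeta_1\xrightarrow{p}1$. Since $m(x_0)-T=\theta+O_p(\sigma/\sqrt N)$, the variance used in $\mathcal I_n$ at $\mu=m(x_0)$ is $\Sigma^2\{1+o_p(1)\}$. This proves the coverage statement.

If $\alpha_0$ stays away from one, the leading coefficient of the quadratic defining $\mathcal I_n$ is positive and bounded away from zero, with probability tending to one. The set is then an interval containing $T+A/(1-\hat\gamma)$. Solving the quadratic shows that its length is $O_p(|A|/\sqrt k+\hat s/\sqrt N)$, which is $O_p(\sigma_n/\sqrt{nh})$ by (20). □
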